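# A short proof of the joint limiting law for testing banded Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Xue and Zou (2018) showed that, for Gaussian data with a banded covariance matrix, the largest off-band sample correlation and a self-normalized quadratic statistic converge jointly to independent Gumbel and normal limits. We give a short proof. One differential inequality yields both the Gumbel law and the independence, with no inclusion–exclusion and at most two exceedances considered at a time. We assume that $\log p=o(n^{1/2})$, that the bandwidth is $p^{o(1)}$, and that only $o(p)$ variables are almost perfectly correlated with another. The joint law then holds if the spectrum is bounded above and the variances are bounded below, and we identify the necessary and sufficient form of this last condition. We also give short proofs of the size and power of the resulting test. For unit variances, bounded spectrum and $p\ge n$, we likewise reprove the consistency of SURE bandwidth selection, under a weaker signal condition.

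*Key words and phrases:* Asymptotic independence, Banded covariance matrix, Chen–Stein method, Hypercontractivity, Stein's unbiased risk estimation.

## 1. Introduction

The asymptotic independence of a sum and a maximum is a classical theme of extreme value theory; see Hsing (1995) for mixing sequences. Li and Xue (2015) brought it to high-dimensional testing, where sums of squares detect dense alternatives and maxima detect sparse ones. Li, Xue and Zou (2018), henceforth LXZ, treated the hypothesis that a covariance matrix is banded. Their test rests on a joint limiting law, their Theorem 5, which is our main subject. We also reprove their other five theorems and keep their numbering.

The established route to such laws is inclusion–exclusion (Li and Xue, 2015; Feng et al., 2022). Its most streamlined form that we know is due to Shi (2026). For every $k$ and every set of $k$ exceedances, one deletes the part of the sum that depends on them and bounds the error. One must also control the binomial moments of the number of exceedances at arbitrarily high order. Under a banded null, this involves joint tails of arbitrarily many dependent sample correlations.

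We keep the deletion idea but apply it to a single exceedance. If $W$ counts the exceedances and $T$ is the sum, we show that $g(s)=E[f(T)s^W]$ nearly solves $g'=(EW)g$. Comparing $g(0)$ with $g(1)$ gives the Gumbel law and the independence together. The inputs are the tail of one correlation, a crude bound for two, and the variance of the deleted part. We use no Poisson approximation theorem, moderate deviation theorem or known limit law for the maximum. The online supplement of LXZ was not available to us, so our comparison of methods is with the other papers just cited.

The differential inequality is a weighted form of the local Chen–Stein argument (Chen, 1975; Arratia et al., 1989), written in the manner of Janson (1998). Imai (2026) gives another use of Stein's method for joint normal and Poisson limits. The marginal Gumbel law is due to Cai and Jiang (2011), and to Shao and Zhou (2014) in the range $\log p=o(n^{1/2})$. From these works we borrow the device of bounding two exceedances through a sum and a difference. Our use of spherical symmetry follows Cai and Jiang (2012). The martingale treatment of the quadratic statistic is that of Hall (1984) and LXZ.

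We rely on three standard inequalities. Let $Z$ be a Gaussian vector of any dimension, let $\psi$ be a polynomial of degree at most $d$, and write $\|\cdot\|_k$ for the $L^k$ norm. Hypercontractivity (Janson, 1997, Chapter 5) gives
$$\|\psi(Z)\|_k\le C_{d,k}\|\psi(Z)\|_2,\qquad k\ge2. \tag{1.1}$$
The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20), needed only for Theorem 1, gives
$$\operatorname{Var}\psi(Z)\le\lambda_{\max}(\operatorname{Cov}Z)\,E|\nabla\psi(Z)|^2. \tag{1.2}$$
Finally, let $d_r$ be martingale differences with $\sum_rEd_r^2=1$, and let $V=\sum_rE(d_r^2\mid\mathcal F_{r-1})$. Heyde and Brown (1970) proved that, with an absolute constant $C$,
$$\sup_x\Big|P\Big(\sum_rd_r\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum_rEd_r^4+\operatorname{Var}V\Big\}^{1/5}. \tag{1.3}$$

Section 2 states the result on bandwidth selection, and Section 3 states the results on testing. All proofs are in the appended Supplementary Materials. The proof of the joint law is in Section S3, and it uses only Section S2.

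## 2. Application to SURE Bandwidth Selection

Throughout, $X_1,\dots,X_n$ is a sample from $N_p(\mu,\Sigma)$, with $\Sigma=(\sigma_{ij})$ and $m=n-1\ge2$. The Helmert vectors
$$Z_r=(z_{r1},\dots,z_{rp})^T=\frac{X_1+\dots+X_r-rX_{r+1}}{\sqrt{r(r+1)}},\qquad1\le r\le m,$$
are independent $N_p(0,\Sigma)$. Write $\zeta_i=(z_{1i},\dots,z_{mi})^T$ for the $i$th column of this array. The sample covariances and correlations are
$$\tilde\sigma_{ij}=\frac{\zeta_i^T\zeta_j}{n},\qquad\tilde\rho_{ij}=\frac{\zeta_i^T\zeta_j}{|\zeta_i||\zeta_j|}.$$

The banding estimator has entries $\omega_{ij}^{(\tau)}\tilde\sigma_{ij}$, where $\omega_{ij}^{(\tau)}=1\{|i-j|<\tau\}$. Stein's unbiased estimate of its Frobenius risk (Yi and Zou, 2013) is
$$\mathrm{SURE}(\tau)=\sum_{i,j}\Big(\frac nm-\omega_{ij}^{(\tau)}\Big)^2\tilde\sigma_{ij}^2+\sum_{i,j}\Big(2\omega_{ij}^{(\tau)}-\frac nm\Big)\big(a_n\tilde\sigma_{ij}^2+b_n\tilde\sigma_{ii}\tilde\sigma_{jj}\big), \tag{2.1}$$
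where $a_n=\frac{n(n-3)}{(n-1)(n-2)(n+1)}$ and $b_n=\frac n{(n+1)(n-2)}$. Let $\hat\tau_n$ minimize (2.1) over $1\le\tau\le p$.

For a true bandwidth $k_0$ and sufficiently strong entries within the band, Li and Zou (2016) placed $\hat\tau_n$ in $[k_0,k_0+\log n]$. They used a five-term decomposition and martingale tail bounds. LXZ obtained exact selection. We need only the mean and variance of the contribution of each diagonal. Put $\beta_h=\sum_{i=1}^{p-h}\sigma_{i,i+h}^2$.

**Theorem 1.** *Let $p\ge n$, $\sigma_{ii}=1$ and $\lambda_{\max}(\Sigma)\le M_0$. Suppose that $\sigma_{ij}=0$ for $|i-j|\ge k_0$, where $k_0\le p/2$, and that $\beta_h\ge(1+\varepsilon)p/n$ for $1\le h<k_0$, where $\varepsilon>0$ is fixed. Then*
$$P(\hat\tau_n\ne k_0)\le C(M_0,\varepsilon)\,p^{-2}.$$
*In particular, almost surely $\hat\tau_n=k_0$ for all large $n$.*

This contains Theorem 1 of LXZ, which assumes $\min_{h<k_0}\beta_h\gg p\log n/n$ and $|\sigma_{ij}|\le M_1|i-j|^{-(\alpha+1)}$. Those two assumptions force $k_0=O(\sqrt n)$, so $k_0\le p/2$ for large $n$.

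## 3. Application to Testing Bandedness

In this section $n,p\to\infty$, all $\sigma_{ii}$ are positive, and $1\le k_0\le p/2$. Let $\mathcal E$ be the set of unordered pairs $\{i,j\}$ with $|i-j|\ge k_0$. The null hypothesis is
$$\mathbf H_0:\ \sigma_{ij}=0\quad\text{for all }\{i,j\}\in\mathcal E.$$
The maximum statistic of Cai and Jiang (2011), its normalization and its limit law are
$$L_n=\max_{\{i,j\}\in\mathcal E}|\tilde\rho_{ij}|,\qquad\Lambda_n=nL_n^2-4\log p+\log\log p,\qquad F(y)=\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).$$
With $\rho_{ij}$ the population correlations, let $\Gamma_{p,\delta}=\{i:|\rho_{ij}|>1-\delta\text{ for some }j\ne i\}$.

To define the quadratic statistic, set $\xi_r=(z_{ri}z_{rj})_{\{i,j\}\in\mathcal E}$ and $H_{rs}=\xi_r^T\xi_s$. Then put
$$U=\sum_{1\le r<s\le m}H_{rs},\qquad S^2=\sum_{1\le r<s\le m}H_{rs}^2,\qquad Q_n=\frac US.$$
This is the statistic that LXZ call $Q_n^2$; a common factor $4/n^2$ cancels. We read the sums in their (3.10) as running over the off-band pairs and the $n-1$ centered vectors, as their null calculations require. We also write
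$$v_n=ES^2,\qquad T=\frac U{\sqrt{v_n}},\qquad K=\operatorname{Cov}(\xi_1),\qquad\kappa^2=\operatorname{tr}K^2,\qquad\eta_n=\frac{\lambda_{\max}(K)}\kappa.$$

Our regularity condition is that, for fixed positive constants $M_0$ and $c_0$,
$$\lambda_{\max}(\Sigma)\le M_0,\qquad\min_i\sigma_{ii}\ge c_0. \tag{A}$$
LXZ assume the first bound throughout. They state the normalization $\sigma_{ii}=1$ only in their Section 2, but Remark 1 shows that some such condition is needed here too.

**Theorem 2.** *Under $\mathbf H_0$,*
$$\sup_x|P(T\le x)-\Phi(x)|\le C(n^{-1}+\eta_n^2)^{1/5}.$$
*Condition* (A) *implies $\eta_n=O(1/p)$, and the bound is then $O(n^{-1/5})$ for $p\ge n$.*

**Theorem 3.** *Whether or not $\mathbf H_0$ holds, $E(S^2/v_n-1)^2\le C/n$.*

**Theorem 4.** *Under $\mathbf H_0$, $Q_n-T\to0$ in probability. Moreover, $Q_n\to N(0,1)$ in distribution if and only if $\eta_n\to0$.*

We now state the main theorem.

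**Theorem 5.** *Assume $\mathbf H_0$, $\log p=o(n^{1/2})$, $\log k_0=o(\log p)$, and $|\Gamma_{p,\delta}|=o(p)$ for some fixed $\delta\in(0,1)$. Then*
$$P(Q_n\le z,\ \Lambda_n\ge y)\to\Phi(z)\{1-F(y)\}\quad\text{for all }y,z\in\mathbb R \tag{3.1}$$
*if and only if $\eta_n\to0$. In particular,* (3.1) *holds under* (A).

LXZ state (3.1) for a given bandwidth and $\log p=o(n^{1/5})$. The range $\log p=o(n^{1/2})$ cannot be enlarged, because the limit of $\Lambda_n$ shifts when $\log p\asymp n^{1/2}$ (Cai and Jiang, 2012).

**Remark 1.** An upper bound on the spectrum alone does not give (3.1). For $k_0=1$ and $\Sigma=\operatorname{diag}(1,1,p^{-1},\dots,p^{-1})$, the matrix $K$ is diagonal with $\lambda_{\max}(K)=1$ and $\kappa^2=1+O(1/p)$. Thus $\eta_n\to1$. Since Theorem 5 is an equivalence, it covers every case in which the statement of LXZ holds.

The test of LXZ rejects when $Q_n+\Lambda_n\ge c_\alpha$, where $c_\alpha$ is the upper $\alpha$ quantile of the convolution $\Phi\star F$. Given a constant $C_1$ and a sequence $\gamma_n\to\infty$, the sparse and dense alternatives are
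$$\mathcal G_1=\Big\{\Sigma:\max_{\mathcal E}|\sigma_{ij}|>C_1\sqrt{\frac{\log p}n}\Big\},\qquad\mathcal G_2=\Big\{\Sigma:\frac np\sum_{\mathcal E}\sigma_{ij}^2\ge\gamma_n\log p\Big\}.$$

**Theorem 6.** *Under the assumptions of Theorem 5, with $\eta_n\to0$, the rejection probability tends to $\alpha$. If $C_1>2M_0$, the power tends to one uniformly over all $\Sigma\in\mathcal G_1\cup\mathcal G_2$ satisfying* (A). *For unit variances, $C_1>2$ suffices.*

## Supplementary Materials

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $p$ or $k_0$.

### S1. Proof of Theorem 1

By (2.1), $\mathrm{SURE}(h+1)-\mathrm{SURE}(h)=2D_h$ for $1\le h<p$, where
$$D_h=\sum_{i=1}^{p-h}G_{i,i+h},\qquad G_{ij}=2b_n\tilde\sigma_{ii}\tilde\sigma_{jj}-\Big(\frac{n+1}m-2a_n\Big)\tilde\sigma_{ij}^2.$$
We have $E\tilde\sigma_{ij}^2=\frac mn(\sigma_{ij}^2+\frac1n)$ and $E\tilde\sigma_{ii}\tilde\sigma_{jj}=(m^2+2m\sigma_{ij}^2)/n^2$. Since $a_n+mb_n=n/m$ and $a_n+2b_n/n=1/m$, it follows that $EG_{ij}=\frac mn(\frac1n-\sigma_{ij}^2)$.

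Differentiating in $(\zeta_i,\zeta_j)$ and using $b_n\le C/n$, we get
$$E|\nabla G_{ij}|^2\le\frac CnE\big[(\tilde\sigma_{ij}^2+n^{-2}\tilde\sigma_{ii}\tilde\sigma_{jj})(\tilde\sigma_{ii}+\tilde\sigma_{jj})\big]\le\frac Cn\Big(\sigma_{ij}^2+\frac1n\Big).$$
The last step uses the Cauchy–Schwarz inequality and (1.1). Each column occurs in at most two terms of $D_h$, so $|\nabla D_h|^2\le2\sum_i|\nabla G_{i,i+h}|^2$. With (1.2), we obtain
$$ED_h=\frac mn\Big(\frac{p-h}n-\beta_h\Big),\qquad\operatorname{Var}D_h\le\frac Cn\Big(\beta_h+\frac pn\Big).$$

Let $\Delta_\tau=\{\mathrm{SURE}(\tau)-\mathrm{SURE}(k_0)\}/2$. We bound its standard deviation by the sum of those of its terms.

- If $\tau<k_0$, then $\Delta_\tau=-\sum_{h=\tau}^{k_0-1}D_h$. Each $-D_h$ has mean at least $c\beta_h$ and standard deviation at most $C\sqrt{\beta_h/n}\le C\beta_h/\sqrt p$.
- If $\tau>k_0$, then $\Delta_\tau=\sum_{h=k_0}^{\tau-1}D_h$. Here $\beta_h=0$, and the average of $p-h$ is at least $(p-k_0)/2\ge p/4$. The mean of $\Delta_\tau$ is therefore at least $c(\tau-k_0)p/n$, and its standard deviation is at most $C(\tau-k_0)\sqrt p/n$.

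In both cases $E\Delta_\tau>0$ and $\operatorname{Var}\Delta_\tau\le C(E\Delta_\tau)^2/p$. As $\Delta_\tau$ is a polynomial of degree four, (1.1) gives
$$P(\Delta_\tau\le0)\le\frac{E(\Delta_\tau-E\Delta_\tau)^6}{(E\Delta_\tau)^6}\le Cp^{-3}.$$
Summing over $\tau\ne k_0$ proves the bound. The almost sure statement follows from $p\ge n$ and the Borel–Cantelli lemma. ∎

### S2. Proofs of Theorems 2–4

By (1.1), $EH_{12}^4\le C(EH_{12}^2)^2$ for every $\Sigma$. Under $\mathbf H_0$ we have $E\xi_r=0$, so $EH_{12}^2=\kappa^2$ and $EU^2=v_n=\binom m2\kappa^2$.

*Proof of Theorem 2.* The statistic $U$ is the sum of the martingale differences $d_r=\xi_r^T(\xi_1+\dots+\xi_{r-1})$. Since $Ed_r^2=(r-1)\kappa^2$, (1.1) gives $\sum_rEd_r^4\le Cm^3\kappa^4$. The conditional variances sum to
$$V=\sum_r(m-r)\,\xi_r^TK\xi_r+2\sum_{r<s}(m-s)\,\xi_r^TK\xi_s,$$
and the terms on the right are uncorrelated. Now $\xi_1^TK\xi_1=E(H_{12}^2\mid\xi_1)$ has second moment at most $C\kappa^4$. Also $E(\xi_1^TK\xi_2)^2=\operatorname{tr}K^4\le\eta_n^2\kappa^4$. Hence $\operatorname{Var}V\le Cv_n^2(n^{-1}+\eta_n^2)$, and (1.3) applied to $d_r/\sqrt{v_n}$ gives the bound.

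For $x\in\mathbb R^{\mathcal E}$, write $x^T\xi_1=Z_1^TAZ_1$, where $A$ is symmetric with $\operatorname{tr}A^2=|x|^2/2$. Under (A), $x^TKx=2\operatorname{tr}\{(A\Sigma)^2\}\le M_0^2|x|^2$. The diagonal entries of $K$ are $\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2\ge c_0^2$, and $p^2/8\le|\mathcal E|\le p^2$. Thus (A) implies, with or without $\mathbf H_0$,
$$\lambda_{\max}(K)\le M_0^2,\qquad cp\le\kappa\le Cp. \tag{S.1}$$
In particular $\eta_n=O(1/p)$. ∎

*Proof of Theorem 3.* Terms of $S^2$ with disjoint index pairs are independent, and at most $m^3$ ordered pairs of terms overlap. Therefore $\operatorname{Var}S^2\le m^3EH_{12}^4\le Cv_n^2/n$. ∎

*Proof of Theorem 4.* Theorem 3 and $ET^2=1$ give $Q_n-T\to0$ in probability. If $\eta_n\to0$, Theorem 2 gives the normal limit.

Conversely, suppose that $T\to N(0,1)$. Since $ET^4$ is bounded by (1.1), $ET^3\to0$. In the expansion of $EU^3$, every term in which some index occurs only once vanishes. Hence
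$$EU^3=\binom m2EH_{12}^3+6\binom m3\operatorname{tr}K^3.$$
As $K$ is positive semidefinite, $ET^3\ge c\eta_n^3-C/n$. Thus $\eta_n\to0$. ∎

### S3. Proof of Theorem 5

**Lemma 1.** *Let $W=\sum_aI_a$ be a finite sum of indicators, each with mean $q$. Let $\lambda=EW$, and let $T$ be a random variable. For each $a$, let $(T_a,W_a)$ be independent of $I_a$, with $W_a$ a nonnegative integer. If $|f|\le1$ and $f$ is 1-Lipschitz, then*
$$\big|E[f(T)1\{W=0\}]-e^{-\lambda}Ef(T)\big|\le e_1+e_2+e_3,$$
*where*
$$e_1=q\sum_aP(W_a\ne W),\qquad e_2=\sum_aP(I_a=1,\ W_a\ne W-1),\qquad e_3=\sum_aE\big[(I_a+q)|T-T_a|\big].$$

*Proof.* Let $g(s)=E[f(T)s^W]$ for $0\le s\le1$, with $0^0=1$. Then $g'(s)=\sum_aE[I_af(T)s^{W-1}]$. By independence, $E[(I_a-q)f(T_a)s^{W_a}]=0$. Therefore
$$g'(s)-\lambda g(s)=\sum_aE\big[I_a\{f(T)s^{W-1}-f(T_a)s^{W_a}\}\big]-q\sum_aE\big[f(T)s^W-f(T_a)s^{W_a}\big].$$
The right side is at most $e_1+e_2+e_3$ in absolute value. Hence so is the derivative of $e^{-\lambda s}g(s)$. Integrate over $[0,1]$. ∎

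Fix $y$. For large $n$, define $t>0$ by $nt^2=4\log p-\log\log p+y$, so that $nt^2\to\infty$ and $nt^4\to0$. For $a=\{i,j\}\in\mathcal E$ put $I_a=1\{|\tilde\rho_{ij}|\ge t\}$, and let $W=\sum_aI_a$. Then $\{W=0\}=\{\Lambda_n<y\}$.

**Lemma 2.** *Under the assumptions of Theorem 5, the following hold.*

(i) *All $I_a$ have the same mean $q\sim p^{-2}e^{-y/2}/\sqrt{2\pi}$. If $a=\{i,j\}$, then also $E(I_a\mid\zeta_i)=q$.*

(ii) *For large $n$, $EI_aI_b\le p^{-2-\delta/5}$ for all distinct $a,b\in\mathcal E$ with $a\cap\Gamma_{p,\delta}=\emptyset$.*

*Proof.* Correlations are scale invariant, so in this proof we may take $\sigma_{ii}=1$.

(i) Given $\zeta_i$, the vector $\zeta_j$ is standard normal in $\mathbb R^m$. So $\tilde\rho_{ij}$ is distributed as one coordinate of a uniform unit vector. Its density is $c_m(1-x^2)^{(m-3)/2}$, where $c_m\sim\sqrt{m/(2\pi)}$. Integration by parts gives
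$$J:=\int_t^1(1-x^2)^{(m-3)/2}dx=\frac{(1-t^2)^{(m-1)/2}}{(m-1)t}-\int_t^1\frac{(1-x^2)^{(m-1)/2}}{(m-1)x^2}dx.$$
The last integral is at most $J/\{(m-1)t^2\}=o(J)$. Since $nt^4\to0$,
$$q=2c_mJ\sim\sqrt{\frac2\pi}\,\frac{e^{-nt^2/2}}{t\sqrt n}\sim\frac{e^{-y/2}}{\sqrt{2\pi}\,p^2}.$$

(ii) Let $a=\{i,j\}$ and $b=\{k,l\}$, which may share an index. Put
$$R=\begin{pmatrix}\rho_{ik}&\rho_{il}\\\rho_{jk}&\rho_{jl}\end{pmatrix},\qquad u=\rho_{ik}\rho_{jl},\qquad w=\rho_{il}\rho_{jk}.$$
Since $a\ne b$ and $i,j\notin\Gamma_{p,\delta}$, we have $|u|,|w|\le1-\delta$. The covariance matrix of $(z_{1i},z_{1j},z_{1k},z_{1l})$ has determinant $\det(I-RR^T)=1-\|R\|_F^2+(u-w)^2\ge0$. Thus
$$2|u+w|\le\|R\|_F^2\le1+(u-w)^2.$$
One of $|u+w|$ and $|u-w|$ is at most $1-\delta$. In either case $2|u+w|\le2-\delta$.

For any fixed choice of signs, let $Y_r=\pm z_{ri}z_{rj}\pm z_{rk}z_{rl}$. These variables are i.i.d. and centered, with variance $2\pm2(u+w)\le4-\delta$. They satisfy $Ee^{|Y_r|/8}\le C$, so Taylor's formula gives
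$$\log Ee^{tY_r/2}\le(4-\delta)t^2/8+Ct^3.$$

By the chi-square tail bound, all four columns have squared length at least $(1-\delta/16)m$, except with probability at most $4e^{-cn}=o(p^{-3})$. When they do, $I_aI_b=1$ forces $\sum_rY_r\ge2(1-\delta/16)mt$ for one of the four choices of signs. Markov's inequality for $\exp(t\sum_rY_r/2)$ bounds the probability of this by
$$4\exp\Big\{-mt^2\Big(\frac12+\frac\delta{16}-Ct\Big)\Big\}=p^{-2-\delta/4+o(1)},$$
uniformly in $a$ and $b$. ∎

*Proof of Theorem 5.* For $a\in\mathcal E$, let $N_a$ be the set of indices at distance less than $k_0$ from an element of $a$. Let $B_a=\{b\in\mathcal E:b\cap N_a\ne\emptyset\}$. Then
$$a\in B_a,\qquad|N_a|\le4k_0,\qquad|B_a|\le4k_0p,\qquad b\in B_a\iff a\in B_b.$$
Delete the pairs in $B_a$ from both statistics:
$$W_a=\sum_{b\notin B_a}I_b,\qquad T_a=\frac1{\sqrt{v_n}}\sum_{r<s}\sum_{b\notin B_a}\xi_{rb}\xi_{sb}.$$
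These depend only on the columns outside $N_a$. Under $\mathbf H_0$, those columns are jointly independent of the two columns of $a$. So Lemma 1 applies. Since $|\mathcal E|\sim p^2/2$, Lemma 2(i) gives $e^{-\lambda}\to F(y)$. We bound the three errors, recalling that $q=O(p^{-2})$ and $k_0=p^{o(1)}$.

*The error $e_1$.* By the union bound, $e_1\le|\mathcal E|\cdot4k_0p\,q^2=O(k_0/p)\to0$.

*The error $e_2$.* The pairs $a$ that meet $\Gamma_{p,\delta}$ contribute at most $p|\Gamma_{p,\delta}|q=o(1)$. Any other $a=\{i,j\}$ contributes at most $\sum_{b\in B_a\setminus\{a\}}EI_aI_b$.

If $b=\{k,l\}$ with $l\notin N_a$, then $\zeta_l$ is independent of $(\zeta_i,\zeta_j,\zeta_k)$, so $EI_aI_b=q^2$ by Lemma 2(i). The remaining pairs $b$ lie inside $N_a$. There are at most $16k_0^2$ of them, and Lemma 2(ii) applies. Hence
$$e_2\le o(1)+p^2\big(4k_0p\,q^2+16k_0^2\,p^{-2-\delta/5}\big)\to0.$$

*The error $e_3$.* The computation of $EU^2$, restricted to the coordinates in $B_a$, gives
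$$E(T-T_a)^2=\kappa^{-2}\sum_{b,b'\in B_a}K_{bb'}^2.$$
Each $b$ lies in at most $4k_0p$ of the sets $B_a$, so $\sum_a\|T-T_a\|_2^2\le4k_0p$. Hölder's inequality, (1.1) and the Cauchy–Schwarz inequality now give
$$e_3\le2q^{7/8}\sum_a\|T-T_a\|_8\le Cp^{-7/4}\big(|\mathcal E|\cdot4k_0p\big)^{1/2}\le Ck_0^{1/2}p^{-1/4}\to0.$$

Since $Q_n-T\to0$ in probability, we conclude that, for every bounded Lipschitz $f$,
$$E[f(Q_n)1\{\Lambda_n\ge y\}]-\{1-F(y)\}Ef(Q_n)\to0. \tag{S.2}$$

If $\eta_n\to0$, then $Q_n\to N(0,1)$ by Theorem 4. By (S.2), the measures $P(Q_n\in\cdot\,,\Lambda_n\ge y)$ converge weakly to $1-F(y)$ times the standard normal law. This is (3.1).

Conversely, suppose that (3.1) holds. Taking $f=1$ in (S.2) gives $P(\Lambda_n<y)\to F(y)$. Letting $y\to-\infty$ in (3.1) then shows that $Q_n\to N(0,1)$, so $\eta_n\to0$ by Theorem 4. ∎

### S4. Proof of Theorem 6

By (S.2) and Theorem 4, $(Q_n,\Lambda_n)$ converges to a pair of independent variables with laws $\Phi$ and $F$. Since $\Phi\star F$ is continuous, the size tends to $\alpha$.

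For the power, it suffices to treat an arbitrary sequence of matrices that satisfy (A) and lie all in $\mathcal G_1$ or all in $\mathcal G_2$. Let $\nu=E\xi_1=(\sigma_{ij})_{\mathcal E}$ and $\Delta=n|\nu|^2/p$.

We have $|\nu|^2\le\operatorname{tr}\Sigma^2\le M_0^2p$. By (S.1), $EH_{12}^2=\|K+\nu\nu^T\|_F^2\asymp p^2$. Theorem 3 therefore gives $c\le S/(np)\le C$ with probability tending to one. Next,
$$U=\binom m2|\nu|^2+(m-1)\sum_r\nu^T(\xi_r-\nu)+\sum_{r<s}(\xi_r-\nu)^T(\xi_s-\nu),$$
so (S.1) gives $\operatorname{Var}U\le C(n^3|\nu|^2+n^2p^2)$. By Chebyshev's inequality,
$$\frac U{np}\ge\frac\Delta3-O_P(1+\sqrt\Delta)\ge\frac\Delta4-O_P(1).$$
Hence $Q_n\ge c\Delta-O_P(1)$.

On $\mathcal G_2$, we have $\Delta\ge\gamma_n\log p$, while $\Lambda_n\ge-4\log p$ always.

On $\mathcal G_1$, some pair in $\mathcal E$ has $|\rho_{ij}|\ge(2+c)\sqrt{\log p/n}$. Chebyshev's inequality for the three sample second moments of this pair gives $\tilde\rho_{ij}=\rho_{ij}+O_P(n^{-1/2})$. So $\Lambda_n\to\infty$ in probability.

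In both cases $Q_n+\Lambda_n\to\infty$ in probability. ∎
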